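# Error Exponents for Identifying One of Two Channels With Feedback Under a Cost Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feedback is known not to improve the Bayesian error exponent for deciding between two discrete memoryless channels. We show that this is no longer true when the probing sequence must satisfy a cost constraint. The optimal exponent with feedback is the maximum of a single-letter function: the least majorant of the Chernoff functions of the inputs that is separately concave in the Chernoff parameter and in the cost.**

**Feedback multiplies the open-loop exponent by at most 3/2, and this constant cannot be lowered. The gain requires advance knowledge of the decision time. Without that knowledge no policy, Markov or otherwise, beats the open-loop exponent. If the cost takes $J\le 3$ values, then $J$ stages of probing are optimal. With four values, every finite number of stages can be strictly suboptimal.**

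***Index Terms*—Bayesian hypothesis testing, channel discrimination, Chernoff information, cost constraint, error exponent, feedback, separate concavity, signal selection.**

## I. Introduction

Suppose that a memoryless channel is one of two known candidates, and that we may probe it $n$ times before naming it. Mitran and Kavčić [7] showed that the best open-loop signal repeats a single input, and that no time-invariant Markov feedback policy has a larger error exponent. Hayashi [3] and Nitinawarat, Atia, and Veeravalli [8] removed the Markov restriction. Feedback can improve the exponent for three hypotheses [8], and it can improve the error probability for two hypotheses and a few probes [2]. For two classical memoryless channels, however, it leaves the exponent unchanged.

These results allow the best input to be sent $n$ times. Suppose instead that input $x$ has a cost $c(x)$, such as the energy of a waveform or the price of a test, and that every transmitted sequence must satisfy

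$$\sum_{t=1}^n c(x_t)\le n\Gamma. \tag{1}$$

The best open-loop signal may now mix inputs. Its exponent $E_t(\Gamma)$ is known [7, Theorem 5], [12]. We ask whether feedback is still useless. The answer depends on a distinction that has no effect on the unconstrained exponent.

*Horizon-Free Policies:* One rule generates $x_1,x_2,\ldots$ from the past inputs and outputs, and its error probability is followed as the decision time grows. This is the notion used in [7, Definition 2]. It includes Markov policies of every order.

*Deadline Policies:* The decision time $n$ is announced first, and the rule may depend on it. This is the notion used in [3] and [8].

We determine the optimal exponent for both classes. For horizon-free policies it is $E_t(\Gamma)$, so the conclusion of [7] survives. For deadline policies it is a quantity $E_d(\Gamma)$ that can be strictly larger, so the conclusion of [3] and [8] does not. We give a single-letter expression for $E_d(\Gamma)$ and prove that

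$$E_t(\Gamma)\le E_d(\Gamma)\le \tfrac32E_t(\Gamma),$$

where $3/2$ is the best possible constant. To our knowledge, neither the gain nor its characterization has appeared before.

Three neighboring problems should be distinguished from this one. Wu and Joudeh [12] treat two-channel discrimination under (1), jointly with communication, but without feedback. Vershinin, Cohen, and Gurewitz [11] treat costly probes in a sequential test, where the objective is the expected cost. Tay [10] finds that a one-bit preliminary decision can improve the Bayesian exponent of a two-stage sensor network. The policy in our example has the same shape as his. His gain, however, occurs only when the fusion center forgets the first-stage data, whereas our detector keeps all observations.

Several of our tools are borrowed. Separately convex hulls were studied by Aumann and Hart [1], and their computation by Matoušek and Plecháč [6]. Ma and Ishwar [5] used a least separately concave majorant to describe interactive source coding with unlimited rounds. Theorem 1 is modeled on Hopf's formula for Hamilton–Jacobi equations with convex data [4]. The four-point configuration in Theorem 6 is the one in [1] and [9], often called Tartar's square.

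Section II fixes the notation. Section III derives $E_d(\Gamma)$ and a method for computing it. Section IV bounds the gain and examines the roles of the deadline and of the number of stages. Section V gives an example that approaches the factor $3/2$, and Section VI concludes. Three elementary lemmas are proved in the Appendix.

## II. Preliminaries

The alphabets $\mathcal X$ and $\mathcal Y$ are finite. The two memoryless channels $P^1[y|x]$ and $P^2[y|x]$ are distinct and, as in [7], strictly positive. Both hypotheses have positive prior probability. Logarithms are natural. We write $c_{\min}=\min_x c(x)\ge0$ and assume $\Gamma\ge c_{\min}$.

### A. Chernoff Functions and Concave Envelopes

Let $\ell(x,y)=\log(P^1[y|x]/P^2[y|x])$ and $B=\max_{x,y}|\ell(x,y)|$. The *Chernoff function* of input $x$ is

$$\psi_x(s)\triangleq-\log\sum_y P^2[y|x]\,e^{s\ell(x,y)},\qquad 0\le s\le1. \tag{2}$$

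Its maximum $C_x$ is the Chernoff information of that input. If $C_x>0$, then $\psi_x''<0$ on $[0,1]$, and the maximum is attained at a unique point $\sigma_x\in(0,1)$. For a word $w=w_1\cdots w_m$ over $\mathcal X$, we put $|w|=m$, $\psi_w=\sum_t\psi_{w_t}$, and $c(w)=\sum_tc(w_t)$.

Let $\mathcal C$ be the set of concave functions $g$ on $[0,1]$ with $0\le g(s)\le B\min\{s,1-s\}$. It contains every $\psi_x$, and its members are $B$-Lipschitz.

For a continuous function $u$ on $[0,1]$, let $\operatorname{conc}u$ be its least concave majorant. This envelope is continuous, agrees with $u$ at $0$ and $1$, and is affine on every interval on which it exceeds $u$. We also write

$$u^*(z)\triangleq\max_{0\le s\le 1}\{u(s)+sz\},\qquad z\in\mathbb R.$$

Since $u$ and $\operatorname{conc}u$ have the same affine majorants, $(\operatorname{conc}u)^*=u^*$.

*Definition 1:* Let $\mathcal G$ be the family of functions $g:[0,1]\times[c_{\min},\infty)\to[0,\infty)$ that are concave in each argument when the other is fixed, and that satisfy

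$$g(s,c(x))\ge\psi_x(s)\quad\text{for all $s$ and $x$.}$$

The *separately concave envelope* $\Phi$ is the pointwise infimum of $\mathcal G$. □

An infimum of concave functions is concave, so $\Phi\in\mathcal G$. Since $B\min\{s,1-s\}$ belongs to $\mathcal G$, we have $\Phi(\cdot,\Gamma)\in\mathcal C$. Each member of $\mathcal G$ is nondecreasing in $\Gamma$, being concave and nonnegative on a half-line.

### B. Error Exponents and Definitions

Policies may be randomized. A policy of length $n$ *has budget $b$* if $\sum_{t\le n}c(X_t)\le b$ with probability one. By positivity, this does not depend on the hypothesis.

Under any policy, the log-likelihood ratio at time $n$ is $L_n=\sum_{t\le n}\ell(X_t,Y_t)$. With $\mathbb E_2$ denoting expectation under hypothesis 2, define

$$R_n(z)\triangleq\mathbb E_2\big[\min\{e^{L_n-z},1\}\big]. \tag{3}$$

This is the least value of $e^{-z}\alpha_1+\alpha_2$ over all detectors, where $\alpha_h$ is the error probability under hypothesis $h$. The Bayesian error probability $P_e^n$ is within a constant factor of $R_n(0)$, so the priors do not affect any exponent.

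The optimal open-loop exponent is

$$E_t(\Gamma)=\max_s\Psi(s,\Gamma),\qquad \Psi(s,\Gamma)\triangleq\max_{Q:\ \sum_xQ[x]c(x)\le\Gamma}\ \sum_xQ[x]\psi_x(s), \tag{4}$$

where $Q$ ranges over distributions on $\mathcal X$. This is the type exponent of [7, Theorem 5], in the form given in [8, Theorem 1], maximized over the affordable types. It also follows from Theorem 1 below.

*Definition 2:* The *deadline error exponent* is

$$E_d(\Gamma)\triangleq\lim_{n\to\infty}-\frac1n\log\min P_e^n,$$

where the minimum is over policies of length $n$ and budget $n\Gamma$. The existence of the limit is part of Theorem 2.

A policy has *$r$ stages* if it sends at most $r$ consecutive words, choosing each word, including its length, before any output of that word is seen. The exponent $E_d^{(r)}(\Gamma)$ is defined in the same way for $r$-stage policies, with $\limsup$ in place of $\lim$. □

It is convenient to describe all restrictions on the signal selector in one way.

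*Definition 3:* A *constraint tree* of depth $n$ is a finite rooted tree whose leaves all have depth $n$ and whose edges are labeled by inputs. Edges leaving the same node may share a label. A *policy on the tree* walks from the root to a leaf, choosing each edge from its past choices and outputs and sending the label of that edge. We attach a function $F_v$ to each node $v$ by setting $F_v=0$ at the leaves and

$$F_v\triangleq\operatorname{conc}\max_{v\xrightarrow{x}v'}\{\psi_x+F_{v'}\} \tag{5}$$

elsewhere. The maximum is over the edges leaving $v$. □

Let $r\in\{0,1,\ldots,\infty\}$, with $\infty-1=\infty$. Call $(n,r,b)$ *feasible* if $n\ge0$, $b\ge nc_{\min}$, and either $n=0$ or $r\ge1$. For feasible triples we define trees $T(n,r,b)$ recursively. The tree $T(0,r,b)$ is a single node. For $n\ge1$, take each nonempty word $w$ for which $(n-|w|,r-1,b-c(w))$ is feasible, and join the root to a copy of $T(n-|w|,r-1,b-c(w))$ by an unbranched path labeled $w$.

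The policies on $T(n,r,b)$ are exactly the $r$-stage policies with budget $b$, and $r=\infty$ imposes only the budget. The function at the root satisfies $F_0^{(r)}=0$ and

$$F_n^{(r)}(\cdot,b)=\operatorname{conc}\max_w\Big\{\psi_w+F_{n-|w|}^{(r-1)}\big(\cdot,b-c(w)\big)\Big\}. \tag{6}$$

By induction on $n$, it belongs to $n\mathcal C$ and is nondecreasing in $r$ and $b$. We abbreviate $F_n^{(\infty)}$ to $F_n$.

## III. The Deadline Error Exponent

We first bound the error probability on an arbitrary constraint tree. We then find the limit for the cost constraint and show how to compute it.

### A. The Exponent $E_d(\Gamma)$

*Theorem 1:* Let $F$ be the function at the root of a constraint tree of depth $n$, and let $z\in\mathbb R$. Some deterministic policy on the tree has

$$R_n(z)\le e^{-F^*(z)}, \tag{7}$$

and every policy on the tree has

$$R_n(z)\ge e^{-F^*(z)-B\sqrt n/2}. \tag{8}$$

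□

*Proof:* Suppose that the first edge is $v\xrightarrow{x}v'$. By (3),

$$R_n(z)=\sum_yP^2[y|x]\,R_{n-1}^{y}\big(z-\ell(x,y)\big), \tag{9}$$

where $R^y_{n-1}$ belongs to the continuation from $v'$ after output $y$. If the first edge is random, (9) is averaged over that edge. Also $R_0(z)=e^{-\max\{z,0\}}$, which proves both bounds for $n=0$.

*Part 1:* We prove (7) by induction. Taking the envelope does not change $F^*$. Hence there are an edge $v\xrightarrow{x}v'$ leaving the root and a point $s$ such that

$$F^*(z)=\psi_x(s)+F_{v'}(s)+sz.$$

Take this edge. After output $y$, use the policy supplied by the induction hypothesis for $z-\ell(x,y)$. Since $F_{v'}^*(z-\ell)\ge F_{v'}(s)+sz-s\ell$, equations (9) and (2) give

$$R_n(z)\le e^{-F_{v'}(s)-sz}\sum_yP^2[y|x]e^{s\ell(x,y)}=e^{-F^*(z)}.$$

*Part 2:* Fix $\tau>0$ and put

$$V_v(z)\triangleq\max_s\{F_v(s)+sz+\tau s(1-s)\}.$$

We claim that every policy started at a node $v$ with $m$ steps remaining satisfies

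$$R_m(z)\ge\exp\{-V_v(z)-mB^2/(4\tau)\}\quad\text{for all }z. \tag{10}$$

This holds at a leaf, where $V_v(z)\ge\max\{z,0\}$.

For the induction step, take any edge $v\xrightarrow{x}v'$, and let $s_0$ attain $V_{v'}(z)$. Because $F_{v'}$ is concave, the function being maximized is strongly concave, and its value at $s$ is at most $V_{v'}(z)-\tau(s-s_0)^2$. Thus, for $|\ell|\le B$,

$$V_{v'}(z-\ell)\le V_{v'}(z)+\max_s\{-s\ell-\tau(s-s_0)^2\}\le V_{v'}(z)-s_0\ell+\frac{B^2}{4\tau}.$$

It follows that

$$\sum_yP^2[y|x]e^{-V_{v'}(z-\ell(x,y))}\ge e^{-V_{v'}(z)-\psi_x(s_0)-B^2/(4\tau)}\ge e^{-V_v(z)-B^2/(4\tau)}.$$

The last step uses $\psi_x(s_0)+F_{v'}(s_0)\le F_v(s_0)$. Together with (9), this proves (10). Finally, $V_v\le F_v^*+\tau/4$, and the choice $\tau=B\sqrt n$ gives (8). ■

The next result says that two probing plans can be interleaved without loss. It is the step that leads to a single-letter answer.

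*Proposition 1:* For feasible $(n,r,b)$ and $(n',r',b')$,

$$F_{n+n'}^{(r+r')}(\cdot,b+b')\ge F_n^{(r)}(\cdot,b)+F_{n'}^{(r')}(\cdot,b'). \tag{11}$$

□

*Proof:* We use induction on $n+n'$. If $n=0$ or $n'=0$, the claim follows from monotonicity in $r$ and $b$.

Otherwise, write the two terms on the right as $\operatorname{conc}u$ and $\operatorname{conc}u'$, where $u$ and $u'$ are the maxima in (6). Let $g$ be the left side. For each word $w$ in the maximum defining $u$, the induction hypothesis and (6) give

$$\psi_w+F_{n-|w|}^{(r-1)}(\cdot,b-c(w))+\operatorname{conc}u'\le\psi_w+F_{n+n'-|w|}^{(r+r'-1)}(\cdot,b+b'-c(w))\le g.$$

Hence $g\ge u+\operatorname{conc}u'$. By symmetry, $g\ge\operatorname{conc}u+u'$. Since $g$ is concave, Lemma 1 of the Appendix yields (11). ■

*Theorem 2:* For every $\Gamma\ge c_{\min}$, the functions $F_n(\cdot,n\Gamma)/n$ converge uniformly to $\Phi(\cdot,\Gamma)$ and never exceed it. Consequently,

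$$E_d(\Gamma)=\max_{0\le s\le1}\Phi(s,\Gamma). \tag{12}$$

□

*Proof:* *Part 1:* By Proposition 1, the sequence $F_n(s,n\Gamma)$ is superadditive in $n$. By Fekete's lemma, the limit

$$f(s,\Gamma)\triangleq\lim_n\frac{F_n(s,n\Gamma)}n=\sup_n\frac{F_n(s,n\Gamma)}n$$

exists. The normalized functions lie in $\mathcal C$, so the convergence is uniform in $s$ and $f(\cdot,\Gamma)\in\mathcal C$.

Proposition 1 also gives

$$F_{2n}(s,n\Gamma+n\Gamma')\ge F_n(s,n\Gamma)+F_n(s,n\Gamma').$$

Thus $f(s,\cdot)$ is midpoint concave. Being bounded, it is concave. Finally, $f(s,c(x))\ge F_1(s,c(x))\ge\psi_x(s)$. Therefore $f\in\mathcal G$ and $f\ge\Phi$.

*Part 2:* We show by induction that $F_n(s,b)\le n\Phi(s,b/n)$. For a word $w$ of length $m$ in (6),

$$\begin{aligned}\psi_w(s)+F_{n-m}(s,b-c(w))&\le\sum_{t=1}^m\Phi(s,c(w_t))+(n-m)\,\Phi\Big(s,\frac{b-c(w)}{n-m}\Big)\\&\le n\Phi(s,b/n).\end{aligned}$$

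Here the term with factor $n-m$ is absent if $m=n$. The second inequality uses that $\Phi(s,\cdot)$ is concave and nondecreasing. The final bound is concave in $s$, so it also bounds the envelope in (6). Hence $f=\Phi$, and (12) follows from Theorem 1 with $z=0$. ■

*Corollary 1:* Let $e_1,e_2\ge0$. There are deadline policies with budget $n\Gamma$, and detectors for them, with $\alpha_h\le e^{-ne_h+o(n)}$ for $h=1,2$ if and only if

$$se_1+(1-s)e_2\le\Phi(s,\Gamma)\quad\text{for some }s\in[0,1].$$

□

*Proof:* Put $z=n(e_2-e_1)$. The two error bounds can be met exactly when $R_n(z)\le e^{-ne_2+o(n)}$ can be achieved. By Theorems 1 and 2, this holds exactly when $\max_s\{\Phi(s,\Gamma)+s(e_2-e_1)\}\ge e_2$. ■

*Remark:* The open-loop function $\Psi$ is what Definition 1 produces if concavity in $s$ is not required. Feedback therefore amounts to adding this one requirement. If all costs are equal, then $\Phi=\operatorname{conc}\max_x\psi_x$, whose maximum is $\max_xC_x$. This recovers the unconstrained result of [3] and [8].

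### B. Evaluating $E_d(\Gamma)$

Let $\gamma_1<\cdots<\gamma_J$ be the distinct values of the cost, and put

$$M_j\triangleq\max_{x:\,c(x)\le\gamma_j}\psi_x,\qquad \lambda_j\triangleq\frac{\gamma_{j+1}-\gamma_j}{\gamma_{j+1}-\gamma_{j-1}},$$

the latter for $1<j<J$.

*Theorem 3:* The system

$$\begin{aligned}\phi_1&=\operatorname{conc}M_1,\qquad\phi_J=\operatorname{conc}M_J,\\ \phi_j&=\operatorname{conc}\max\{M_j,\ \lambda_j\phi_{j-1}+(1-\lambda_j)\phi_{j+1}\},\qquad1<j<J,\end{aligned} \tag{13}$$

has a unique solution in $\mathcal C^J$, and iteration of the second line converges to it geometrically. The function $\Phi(s,\cdot)$ equals $\phi_j(s)$ at $\gamma_j$, is affine between consecutive cost values, and is constant beyond $\gamma_J$. For $J\le3$, the system is an explicit formula. □

*Proof:* Fix $\phi_1$ and $\phi_J$. If $J\ge3$, regard the second line of (13) as a map of $\mathcal C^{J-2}$ into itself. The weights $\omega_j=(\gamma_j-\gamma_1)(\gamma_J-\gamma_j)$ satisfy

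$$\lambda_j\omega_{j-1}+(1-\lambda_j)\omega_{j+1}=\omega_j-(\gamma_j-\gamma_{j-1})(\gamma_{j+1}-\gamma_j)<\omega_j.$$

Both $\max$ and $\operatorname{conc}$ are nonexpansive in the supremum norm. The map is therefore a contraction in the complete metric $\max_{1<j<J}\|g_j-g_j'\|_\infty/\omega_j$. This proves the first assertion.

We have $\operatorname{conc}M_j\le\Phi(\cdot,\gamma_j)$ for every $j$. If the iteration starts from zero, separate concavity of $\Phi$ keeps the $j$th component below $\Phi(\cdot,\gamma_j)$. Moreover, $(s,\Gamma)\mapsto\phi_J(s)$ belongs to $\mathcal G$. Hence

$$\phi_j\le\Phi(\cdot,\gamma_j)\le\phi_J.$$

Let $g$ be the interpolant described in the theorem. Since $\Phi(s,\cdot)$ is concave and nondecreasing, $g\le\Phi$. Conversely, $g$ is concave in $s$ and satisfies $g(s,c(x))\ge\psi_x(s)$. It is concave in $\Gamma$ by (13) and, at $\gamma_J$, by the last display. Thus $g\in\mathcal G$ and $g\ge\Phi$. ■

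Two inputs are already enough for a strict gain.

*Corollary 2:* Let $\mathcal X=\{0,1\}$ and $c(x)=x$. Suppose that $0<C_0<C_1$ and $\psi_1(\sigma_0)<C_0$. Then $E_t(\Gamma)=C_0<E_d(\Gamma)$ for all sufficiently small $\Gamma>0$. □

*Proof:* On a neighborhood of $\sigma_0$, both Chernoff functions are at most $C_0$. Outside it, $\psi_0$ is bounded away from $C_0$. Hence (4) equals $C_0$ for small $\Gamma$.

By Theorem 3, $\Phi(\sigma_0,\Gamma)=(1-\Gamma)C_0+\Gamma\phi_2(\sigma_0)$. Suppose that $\phi_2(\sigma_0)=C_0$. A supporting line of $\phi_2$ at $\sigma_0$ would then also support $\psi_0$ there, so it would be horizontal. This would force $C_1\le C_0$. Hence $\phi_2(\sigma_0)>C_0$. ■

Such channels exist by Lemma 3: choose $\sigma_0\ne\sigma_1$, then a small $C_1$, and then $C_0$ between $\psi_1(\sigma_0)$ and $C_1$.

## IV. The Gain From Feedback

### A. The Size of the Gain

The following bound holds on every constraint tree. It therefore also covers several simultaneous costs, run-length limits, and input alphabets that change with time.

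*Theorem 4:* On a constraint tree of depth $n$, let $R_n^{\rm ol}$ be the least value of $R_n(0)$ over open-loop policies. Every policy on the tree satisfies

$$R_n(0)\ge e^{-B\sqrt n/2}\,\big(R_n^{\rm ol}\big)^{3/2}.$$

For the cost constraint, $E_d(\Gamma)\le\frac32E_t(\Gamma)$. No smaller constant is valid, even for three inputs, two outputs, and two cost values. □

*Proof:* Let $G_v(s)$ be the maximum of $\psi_w(s)$ over the words $w$ that label a path from $v$ to a leaf. Define

$$(\mathcal Ag)(s)\triangleq\tfrac32\big[s\,g(\tfrac23)+(1-s)\,g(\tfrac13)\big].$$

The operator $\mathcal A$ is linear and monotone, and Lemma 2 gives $\psi_x\le\mathcal A\psi_x$.

We claim that $F_v\le\mathcal AG_v$. This is clear at the leaves. If it holds at the children of $v$, then on each edge $v\xrightarrow{x}v'$,

$$\psi_x+F_{v'}\le\mathcal A(\psi_x+G_{v'})\le\mathcal AG_v.$$

The right side is affine in $s$, so it also bounds the envelope in (5). This proves the claim.

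At the root we obtain $\max F\le\frac32\max G$. The Chernoff bound gives $R_n^{\rm ol}\le e^{-\max G}$, and (8) proves the first assertion. For the cost constraint, $G\le n\Psi(\cdot,\Gamma)$, which proves the second. Sharpness is shown in Section V. ■

### B. Policies That Do Not Know the Deadline

*Theorem 5:* Let $N\ge1$ and $\Lambda\ge2$ be integers. Suppose that a policy satisfies (1) with probability one for every $n\in[N,\Lambda N]$. Then, for at least one such $n$,

$$R_n(0)\ge\frac{e^{-B}}{\Lambda N}\exp\Big\{-n\Big[E_t(\Gamma)+\frac{2B}{\log\Lambda}\Big]\Big\}. \tag{14}$$

Consequently, every horizon-free policy whose first $n$ inputs have budget $n\Gamma+o(n)$ satisfies

$$\liminf_{n\to\infty}-\frac1n\log P_e^n\le E_t(\Gamma). \tag{15}$$

An open-loop sequence attains equality. □

*Proof:* We compare both hypotheses with a channel that drifts slowly from $P^2$ to $P^1$. Put

$$s_t=\frac{\max\{0,\log(t/N)\}}{\log\Lambda},\qquad 1\le t\le\Lambda N.$$

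Let $\tilde P$ be the law of the inputs and outputs when the policy is run on the channel whose transition probabilities at time $t$ are

$$P^2[y|x]\exp\{s_t\ell(x,y)+\psi_x(s_t)\}.$$

Write $\ell_t=\ell(X_t,Y_t)$ and

$$U_n\triangleq\sum_{t\le n}\big[(s_t-s_n)\ell_t+\psi_{X_t}(s_t)\big].$$

At time $n$, the log-likelihood ratio of $\tilde P$ against hypothesis 2 is $U_n+s_nL_n$. Against hypothesis 1 it is $U_n-(1-s_n)L_n$. Therefore

$$R_n(0)=\tilde{\mathbb E}\big[e^{-U_n-W_n}\big],\qquad W_n\triangleq\max\{s_nL_n,\,-(1-s_n)L_n\}. \tag{16}$$

For $n\in[N,\Lambda N]$, the inequality $n^n/n!\le e^n$ gives

$$\sum_{t\le n}(s_n-s_t)\le\sum_{t\le n}\frac{\log(n/t)}{\log\Lambda}\le\frac n{\log\Lambda}.$$

Put $E=E_t(\Gamma)+2B/\log\Lambda$. The Lipschitz bound and the budget now give, on every path of positive probability,

$$U_n\le\sum_{t\le n}\psi_{X_t}(s_n)+\frac{2Bn}{\log\Lambda}\le nE.$$

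Each path also has a time $n\in[N,\Lambda N]$ with $W_n\le B$. If $L_N\ge0$, then $W_N=0$. If $L_{\Lambda N}\le0$, then $W_{\Lambda N}=0$. Otherwise $L_n$ changes sign in this interval. Its steps have size at most $B$, so $W_n\le|L_n|\le B$ at some time.

Summing (16) therefore gives

$$\sum_{n=N}^{\Lambda N}e^{nE}R_n(0)\ge e^{-B},$$

which implies (14).

To obtain (15), apply (14) with $\Gamma+\delta$ in place of $\Gamma$. Let $N\to\infty$, then $\Lambda\to\infty$, and then $\delta\downarrow0$. The last step is justified because (4) is right-continuous in $\Gamma$, by compactness. A fixed sequence whose type converges to an optimal $Q$ in (4) attains equality. ■

*Remark:* Theorem 5 extends the upper bound of [7, Theorem 8] to cost constraints, and to every policy that is error exponent stable in the sense of [7]. The bound (14) also shows that a deadline known only within a factor $\Lambda$ permits a guaranteed gain of at most $2B/\log\Lambda$.

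### C. The Number of Stages

*Theorem 6:*

1) If the cost takes $J\le3$ values, then $E_d^{(J)}(\Gamma)=E_d(\Gamma)$ for all $\Gamma$.
2) There is a pair of channels with four inputs, of costs $1,2,3,4$, such that $E_d^{(r)}(5/2)<E_d(5/2)$ for every finite $r$. □

*Proof:* *Part 1:* Constant words in (6) give $F_n^{(1)}(\cdot,n\gamma_j)\ge n\operatorname{conc}M_j$. The right side equals $n\phi_j$ for $j\in\{1,J\}$. This also settles the case $\Gamma\ge\gamma_J$.

If $J=3$, apply Proposition 1 with $\lceil\lambda_2n\rceil$ uses at cost $\gamma_1$ and the rest at cost $\gamma_3$. This gives

$$F_n^{(2)}(\cdot,n\gamma_2)\ge n[\lambda_2\phi_1+(1-\lambda_2)\phi_3]-B.$$

The left side is concave and is also at least $nM_2$. By (13), it is at least $n\phi_2-B$.

For $\Gamma\in[\gamma_j,\gamma_{j+1}]$, apply Proposition 1 to these two cost values, rounding in favor of the cheaper one. The number of stages is $1+1$ if $J=2$ and $1+2$ if $J=3$. By Theorem 3,

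$$F_n^{(J)}(\cdot,n\Gamma)\ge n\Phi(\cdot,\Gamma)-2B,$$

and (7) proves the first statement.

*Part 2:* Let $\mathcal X=\{1,2,3,4\}$ and $c(x)=x$. By Lemma 3, for a small $\kappa>0$ we can choose the channels so that

$$C_x=\kappa x,\qquad\sigma_3<\sigma_1<\sigma_4<\sigma_2.$$

The function $(s,\Gamma)\mapsto\kappa\Gamma$ belongs to $\mathcal G$. Hence $\delta(s,\Gamma)\triangleq\kappa\Gamma-\Phi(s,\Gamma)$ is nonnegative and separately convex, and it vanishes at the four points $(\sigma_x,x)$. Using these zeros in the order $x=1,3,4,2$, we obtain

$$\delta(\sigma_1,2)\le\tfrac12\delta(\sigma_1,3)\le\tfrac12\delta(\sigma_4,3)\le\tfrac14\delta(\sigma_4,2)\le\tfrac14\delta(\sigma_1,2).$$

All these values must therefore be zero. By convexity, $\delta(\sigma_1,5/2)=0$, so $E_d(5/2)=5\kappa/2$.

*Part 3:* It remains to bound the $r$-stage exponent for these channels. Define

$$d_x(s;n,b)\triangleq n(s-\sigma_x)^2+|b-nx|,\qquad d\triangleq\min_xd_x.$$

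Each $d_x$ is subadditive in $(n,b)$ and convex in $s$. We need two comparisons with $d$.

First, let $i$ be an input for which $\sigma_i$ is closest to $s$, and let $\Delta$ be the least distance between two of the points $\sigma_x$. For $x\ne i$, we have $d_i\le d_x+3n$ and $d_x\ge n\Delta^2/4$. Hence

$$d_i\le Ad,\qquad A\triangleq1+12/\Delta^2, \tag{17}$$

where $i$ depends only on $s$.

Second, for $n\ge1$, let $k$ be an input closest to $b/n$. For $x\ne k$, we have $d_k\le n+|b-nx|$ and $|b-nx|\ge n/2$. Hence

$$d_k\le3d, \tag{18}$$

where $k$ depends only on $(n,b)$.

Since $\psi_x''<0$ on $[0,1]$, there is an $\eta\in(0,\kappa]$ with $\kappa x-\psi_x(s)\ge\eta(s-\sigma_x)^2$ for all $x$ and $s$. Put $\eta_r=\eta(3A)^{-r}$. We claim that, for all feasible $(n,r,b)$ with $r$ finite,

$$\kappa b-F_n^{(r)}(s,b)\ge\eta_r\,d(s;n,b). \tag{19}$$

For $n=0$ this reads $\kappa b\ge\eta_rb$, which also covers $r=0$. For $n,r\ge1$, use induction on $r$. Each word $w$ in (6) satisfies

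$$\begin{aligned}&\kappa b-\psi_w(s)-F_{n-|w|}^{(r-1)}(s,b-c(w))\\&\qquad\ge\eta_{r-1}\Big[\sum_td(s;1,w_t)+d\big(s;n-|w|,b-c(w)\big)\Big]\\&\qquad\ge\frac{\eta_{r-1}}A\,d_i(s;n,b)\ \ge\ \eta_r\,d_k(s;n,b).\end{aligned}$$

The second inequality uses (17) and subadditivity of $d_i$. The third uses (18). Thus the concave function $\kappa b-\eta_rd_k(\cdot;n,b)$ majorizes every term in (6), and hence majorizes $F_n^{(r)}(\cdot,b)$. Since $d_k\ge d$, this proves (19).

Finally, $d(s;n,5n/2)\ge n/2$. By (8),

$$E_d^{(r)}(5/2)\le E_d(5/2)-\eta_r/2.$$

■

## V. An Example

Consider a free screening test and two costly confirmatory tests. The output $y\in\{1,2\}$ names a hypothesis and is wrong with the probabilities in Table I, where $0<\epsilon<1/2$ and $m>1$. We take $\Gamma=1/2$, so at most half of the probes may be confirmatory.

**TABLE I.** Costs and Error Probabilities of the Three Inputs

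| $x$ | $c(x)$ | $P^1[2\mid x]$ | $P^2[1\mid x]$ |
|---|---|---|---|
| 0 | 0 | $\epsilon$ | $\epsilon$ |
| 1 | 1 | $\epsilon^m$ | $\epsilon$ |
| 2 | 1 | $\epsilon$ | $\epsilon^m$ |

Here $\psi_0$ is symmetric about $1/2$ and $\psi_2(s)=\psi_1(1-s)$. Also $C_1=C_2\ge C_0$, since test 0 is a degraded version of test 1. Both envelopes in Theorem 3 are symmetric and therefore peak at $s=1/2$. Hence

$$E_d(1/2)=\tfrac12(C_0+C_1). \tag{20}$$

One bit of feedback attains (20), as can be checked directly. For even $n$, send input 0 for the first $n/2$ uses, and let $L$ be the resulting log-likelihood ratio. Its sign is given by a majority vote. One confirmatory input has its peak in $[0,1/2]$, and the other has its peak in $[1/2,1]$. Send the former for the remaining time if $L\ge0$, and the latter otherwise.

The peak $\sigma$ of the chosen input always satisfies $\sigma L\le L/2$. Applying $\min\{e^{L_n},1\}\le e^{\sigma L_n}$ conditionally on the first half gives

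$$R_n(0)\le\mathbb E_2\big[e^{\sigma L}\big]e^{-nC_1/2}\le\mathbb E_2\big[e^{L/2}\big]e^{-nC_1/2}=e^{-n(C_0+C_1)/2}.$$

Thus feedback lets each test contribute at its own best value of $s$. An open-loop sequence must use one value of $s$ for all of its tests.

Table II gives some numerical values. The open-loop column is obtained by maximizing $(\psi_0+\psi_1)/2$ and comparing with $C_0$. This suffices because the exponent of a type is convex in the type.

**TABLE II.** Exponents in Nats per Probe at $\Gamma=1/2$

| $\epsilon$ | $m$ | $E_t$ | $E_d$ | $E_d/E_t$ |
|---|---|---|---|---|
| $10^{-1}$ | 3 | 0.829 | 0.846 | 1.02 |
| $10^{-2}$ | 3 | 2.122 | 2.254 | 1.06 |
| $10^{-3}$ | 10 | 3.448 | 4.368 | 1.27 |

We now complete the proof of Theorem 4. A test with error probabilities $\alpha,\beta\le1/2$ has

$$e^{-\psi(s)}=\alpha^s(1-\beta)^{1-s}+(1-\alpha)^s\beta^{1-s}.$$

So $\psi(s)$ is within $\log2$ of $\min\{s\log(1/\alpha),(1-s)\log(1/\beta)\}$. With $K=\log(1/\epsilon)$, this gives

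$$\psi_0(s)\le K\min\{s,1-s\}+\log2,\qquad\psi_1(s),\psi_2(s)\le K\max\{s,1-s\}+\log2.$$

Every affordable type has $Q[0]\ge1/2$, so

$$E_t(1/2)\le K/2+\log2.$$

On the other hand, evaluating $\psi_0$ at $1/2$ and $\psi_1$ at $1/(m+1)$ in (20) gives

$$E_d(1/2)\ge\frac K4+\frac{Km}{2(m+1)}-\log2.$$

Letting $\epsilon\to0$ and then $m\to\infty$ brings $E_d/E_t$ arbitrarily close to $3/2$.

## VI. Conclusion

Under a cost constraint, feedback can improve the exponent for identifying one of two memoryless channels. The optimal exponent, and the whole tradeoff between the two error exponents, are determined by the separately concave envelope of the Chernoff functions. The largest possible ratio to the open-loop exponent is $3/2$, and one bit of feedback suffices to approach it.

The improvement depends on knowing the decision time, since horizon-free policies remain limited to the open-loop exponent. Attaining the optimum takes at most three stages when there are at most three cost values, and can take unboundedly many when there are four.

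We have assumed finite alphabets, positive channels, and a budget that holds on every path. A budget imposed only in expectation permits overspending on rare paths and is not covered by these results.

## Appendix

*Lemma 1:* Let $u$ and $u'$ be continuous on $[0,1]$. If $g$ is concave, $g\ge u+\operatorname{conc}u'$, and $g\ge\operatorname{conc}u+u'$, then $g\ge\operatorname{conc}u+\operatorname{conc}u'$. □

*Proof:* Let $S$ be the set on which $u=\operatorname{conc}u$ or $u'=\operatorname{conc}u'$. It is closed and contains $0$ and $1$. On $S$, the conclusion is one of the two hypotheses. On each component interval of the complement, both envelopes are affine. The concave function $g$ dominates their sum at the endpoints of that interval, and hence throughout it. ■

*Lemma 2:* Every nonnegative concave function $g$ on $[0,1]$ satisfies

$$g(s)\le\tfrac32\big[s\,g(\tfrac23)+(1-s)\,g(\tfrac13)\big].$$

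□

*Proof:* The ratio $g(s)/s$ is nonincreasing, and $g(s)/(1-s)$ is nondecreasing. For $s\ge2/3$, the first fact gives $g(s)\le\frac32s\,g(2/3)$. The case $s\le1/3$ is symmetric. For $1/3<s<2/3$, we have

$$g(\tfrac23)\ge\frac{g(s)}{3(1-s)},\qquad g(\tfrac13)\ge\frac{g(s)}{3s}.$$

The right side of the claim is then at least

$$\frac{g(s)}2\Big(\frac s{1-s}+\frac{1-s}s\Big)\ge g(s).$$

■

*Lemma 3:* There are infinitely many $\sigma\in(0,1)$ with the following property. For every sufficiently small $C>0$, some pair of strictly positive distributions on three letters has a Chernoff function with maximum $C$, attained at $\sigma$. □

*Proof:* For $0<\epsilon<1/2$, consider the pair $(1/2,1/2)$ and $(1-\epsilon,\epsilon)$. Its Chernoff function $\psi$ tends to $s\log2$ for each $s<1$ as $\epsilon\to0$. By concavity, its maximizer tends to $1$. The maximizer lies in $(0,1)$, so it takes infinitely many values.

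Fix one such pair and erase its output with probability $1-p$, where $0<p<1$. The new Chernoff function is $-\log(1-p+pe^{-\psi(s)})$. It has the same maximizer, and its maximum ranges over $(0,\max\psi)$ as $p$ varies. ■
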